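# The UniFrac distance matrix determines the phylogeny and the differential abundance vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted UniFrac distance records how far apart two microbial communities are. The differential abundance vector of McClelland and Koslicki records which clades account for that distance. We show that the matrix of pairwise distances in a large cohort typically determines these vectors, even when the phylogeny is unknown. Consider any binary tree with $n$ leaves and generic branch lengths, and $m$ uniformly random samples. Once $m\ge Cn\log n$, with high probability the distance matrix alone determines the tree and its branch lengths up to scale. It also determines, up to one common sign, the differential abundance vectors among all samples outside an exceptional set of expected proportion $O((n\log n/m)^3)$. The number of samples is optimal up to the logarithm. If the tree is known, the sign is determined too, and each non-exceptional abundance profile is determined to within $1/n$ in $\ell_1$.

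## 1. Introduction

Comparative studies of microbial communities often summarize a cohort by its matrix of weighted UniFrac distances [8]. Evans and Matsen [4] showed that this distance is the earth mover's distance on the phylogenetic tree. McClelland and Koslicki [9] pointed out that the distance does not say how two communities differ. Their algorithm EMDUnifrac therefore returns a differential abundance vector as well, which attributes the distance to individual edges of the tree.

One number cannot determine such a vector. A cohort of $m$ samples on $n$ taxa, however, gives $\binom m2$ distances and has only about $mn$ unknown abundances. In this article, we ask whether the differential abundance vectors are already determined by the distances. We prove that they are for most cohorts of nearly linear size, and that the phylogeny is determined with them. Geometrically, a random point set in a polyhedral normed space is recovered from its distances together with the norm itself.

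We first formulate the question and describe the answer. We then discuss its consequences and compare it with earlier work on rigidity. Finally, we give the proof and a nearly matching lower bound.

## 2. Identifying differential abundance from distances

Let $T$ be an unrooted binary tree with leaves $1,\dots,n$, edge set $E$, and positive branch lengths $l=(l_e)$. Thus $|E|=2n-3$. For each edge $e$, let $T_e$ be the set of leaves on one chosen side of $e$, and put $\chi_e(h)=\sum_{i\in T_e}h_i$. We denote the pendant edge at leaf $i$ by $i$ and take $T_i=\{i\}$. For probability distributions $P,Q$ on the leaves, the quantities of [4, 9] are
$$\mathrm{DiffAbund}_e(P,Q)=l_e\,\chi_e(P-Q),\qquad \mathrm{UniFrac}(P,Q)=\sum_{e\in E}|\mathrm{DiffAbund}_e(P,Q)|.$$

Given samples $P_1,\dots,P_m$, let $D_{ab}=\mathrm{UniFrac}(P_a,P_b)$. An *explanation* of $D$ consists of a tree $T'$, positive branch lengths $l'$, and distributions $P'_1,\dots,P'_m$ on its leaves whose UniFrac matrix is $D$. We require that $T'$ have at most $n$ leaves and no vertex of degree two. It need not be binary.

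The matrix $D$ is unchanged if all samples are translated by a common vector, or if their differences and the branch lengths are scaled inversely. We therefore call a set $G$ of samples *identified* if, for every explanation, there are a number $\kappa\ne0$ and an isomorphism $T'\cong T$ under which
$$l'=l/|\kappa|,\qquad P'_a-P'_b=\kappa(P_a-P_b)\quad\text{for all }a,b\in G. \tag{2.1}$$
All explanations then give the same differential abundance vectors on $G$, up to one common sign.

We make two assumptions throughout.

1. The branch lengths are algebraically independent over $\mathbb Q$. This excludes a set of measure zero.
2. The samples are independent and uniform on the probability simplex. Equivalently, they are normalized vectors of independent exponential abundances, the model used for the simulations in [9].

For $Cn\log n\le m\le n^3$, Theorem 4.8 gives a set $G$ that is identified with probability at least $1-n^{-5}$ and omits any given sample with probability at most $(Cn\log n/m)^3$. This has the following interpretation.

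> Once the number of samples is large compared with $n\log n$, their UniFrac distances determine the phylogeny and how almost every two samples differ. Once it is large compared with $(n\log n)^{3/2}$, they determine how every two samples differ.

The restriction $m\le n^3$ is only a convenience, since a larger cohort can be examined through its subcohorts.

## 3. Application to published distance matrices

In practice the reference phylogeny is usually public. Theorem 4.9 shows that the scale and sign in (2.1) are then determined, and that nonnegativity nearly determines the translation. In our model, releasing the exact distance matrix therefore amounts to releasing almost the whole abundance table.

Three limitations are unavoidable. First, with fewer than $n$ samples no differential abundance vector is determined, even on a known tree (Theorem 4.10).

Second, it is not enough for the samples to be generic. Suppose they lie along an environmental gradient, so that every $\chi_e(P_a)$ is strictly monotone in $a$. Then $D_{ab}=|g(P_a-P_b)|$ for a single linear functional $g$, and each sample can move within a level set of $g$. Such cohorts form a nonempty open set for every $m$.

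Third, the number of leaves in an explanation must be bounded. Replace each $e\in E$ by two sibling leaves, with pendant lengths $|E|l_e$ and masses $(1\pm\chi_e(P_a))/(2|E|)$. Any tree joining these pairs reproduces $D$.

### 3.1. Comparison to rigidity theory

When the samples are the $n$ point masses, recovering $T$ is the classical reconstruction of a tree from its leaf metric [1]. With unknown samples, the problem is one of global rigidity.

Connelly [2] gave a sufficient condition for generic global rigidity in Euclidean space. Tanigawa [12] showed that it suffices for the framework to remain rigid after any one vertex is deleted. Sugiyama and Tanigawa [11] treated $\ell_p$ for even $p$. For polyhedral norms, Kitson [5] developed the local theory, and the work closest to ours is that of Dewar [3]. He proved the analogue of Tanigawa's criterion in $\ell_\infty^d$, and showed that complete graphs on at least $2d+2$ vertices have globally rigid realizations there. He also showed that flexible realizations fill nonempty open sets.

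These results concern a known norm. In the polyhedral case, the existence of globally rigid realizations does not say whether a random one is rigid. We know of no earlier result giving global rigidity for a nearly linear number of random points in a high-dimensional polyhedral norm, or recovering an unknown UniFrac norm along with the points.

## 4. Proof of identifiability

In this section, we reduce identification to rank conditions on a subcohort, and then verify those conditions for random samples.

### 4.1. Definitions

We take $n$ sufficiently large. The letters $c,C$ denote positive absolute constants that may change from line to line.

Put $x_a=nP_a$, which is uniform on $\Delta=\{x\ge0:\sum_i x_i=n\}$. Let $V=\{h\in\mathbb R^n:\sum_i h_i=0\}$ and $\xi_a=x_a-\mathbf 1\in V$. Almost surely, the $l_e$ and the first $n-1$ coordinates of all the $\xi_a$ are algebraically independent. We assume this from now on.

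Let $\sigma(x,y)=(\operatorname{sign}\chi_e(x-y))_{e\in E}$, and let $s(x,y)\in\{\pm1\}^n$ be its restriction to the pendant edges. We abbreviate $\sigma(x_a,x_b)$ and $s(x_a,x_b)$ to $\sigma_{ab}$ and $s_{ab}$. Define
$$g_{ab}=\sum_e\sigma_{ab,e}\,l_e\chi_e\in V^*,$$
so that $g_{ba}=-g_{ab}$ and $nD_{ab}=g_{ab}(x_a-x_b)$.

For a set $A$ of samples, the derivative of these distances with respect to lengths and abundances is the linear map on $\mathbb R^E\times V^A$ given by
$$J_A(\lambda,u)_{ab}=\sum_e\sigma_{ab,e}\big(\lambda_e\chi_e(\xi_a-\xi_b)+l_e\chi_e(u_a-u_b)\big). \tag{4.1}$$
Its kernel contains the *trivial* elements $\lambda=tl$, $u_a=v-t\xi_a$, where $t\in\mathbb R$ and $v\in V$. These form a space of dimension $n$. We call $A$ *rigid* if the kernel contains nothing else.

**Specialization.** With the signs held fixed, the entries of $J_A$ and $g_{ab}$ are integer polynomials in algebraically independent numbers. A rank obtained by substituting other values for $l$ and $\xi$ is therefore a lower bound for the true rank.

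We will substitute the lengths $l^\circ$, equal to $i$ on pendant edge $i$ and to zero on internal edges. The change of variables $w_i=iu_i$ takes $V$ to
$$H=\Big\{w\in\mathbb R^n:\sum_i w_i/i=0\Big\},$$
and takes the specialized $g_{ab}(u)$ to $\langle w,s_{ab}\rangle$. Since $\pm j\pm k\neq0$ for $j\ne k$,
$$w\in H,\quad |\operatorname{supp}w|\le2,\quad \langle w,s\rangle=0\text{ for some }s\in\{\pm1\}^n\quad\Longrightarrow\quad w=0. \tag{4.2}$$

**Types of samples.** Let $I_r=(r,r+1)$ for $r=1,\dots,5$. A point of $\Delta$ is *spread* if each $I_r$ contains at least $n/1000$ of its coordinates. The representation by normalized exponentials and Chernoff's bound show that a uniform point is spread with probability at least $1-e^{-cn}$.

Fix a small absolute constant $\varepsilon>0$. For $n^{-2}\le\eta\le\varepsilon$, a coordinate is *$\eta$-high* if it exceeds $\log(n/\eta)$, *$\eta$-low* if it is below $\eta/n$, and *$\eta$-extreme* in either case. We omit the prefix when $\eta=\varepsilon$. A spread point is

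- *regular* if it has at most two extreme coordinates;
- *central* if it has none;
- an *anchor* if it has exactly one high and one low coordinate, whose positions we denote by $\operatorname{hi}$ and $\operatorname{lo}$.

Any $r$ coordinates of a uniform point have joint density
$$\prod_{i=1}^r\Big(1-\frac in\Big)\cdot\Big(1-\frac{t_1+\dots+t_r}{n}\Big)_+^{\,n-1-r}, \tag{4.3}$$
which is at most $e^{4-t_1-\dots-t_r}$ for $r\le3$. By the method of factorial moments, the numbers of high and low coordinates tend to independent Poisson variables of mean $\varepsilon$. A uniform point is thus central with probability at least $1-3\varepsilon$, and is an anchor with probability bounded away from zero. A *random anchor* or *random central point* means a uniform point conditioned on that type.

A *random swap* of a point chooses a uniform index $k$. By a fair coin it also chooses the position $j$ of either the largest or the smallest coordinate, and then exchanges coordinates $j$ and $k$. This preserves every absolutely continuous, permutation-invariant law. Indeed, given the coordinate values, their arrangement is uniform, and the two ranks being exchanged are independent of it.

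Finally, put $N=\lceil Kn\log n\rceil$, where $K$ is a sufficiently large absolute constant.

### 4.2. From rigidity to identification

We first give a deterministic criterion. Its first step adapts the genericity argument of [2] and [3, Lemma 3.7], and the vertex-deletion hypothesis follows [12] and [3, Theorem 1.7].

**Lemma 4.1.** *Let $|A|\ge3$. Suppose that $A$ and every $A\setminus\{a\}$ are rigid, and that the vectors $\sigma_e=(\sigma_{ab,e})_{a\ne b\in A}$, for $e\in E$, are linearly independent. Then $A$ is identified.*

*Proof.* Take an explanation with $n'\le n$ leaves, put $x'_a=nP'_a$, and use primes for its other objects. Break any ties so that $\sigma'_{ba}=-\sigma'_{ab}$.

*Step 1: the derivatives have the same image.* Given $(\lambda,u)$, algebraic independence provides a derivation $\partial:\mathbb Q(l,\xi)\to\mathbb R$ with $\partial l=\lambda$ and $\partial\xi_a=u_a$ for $a\in A$. In characteristic zero, derivations extend to finitely generated field extensions [6, Chapter VIII, §5]. Extend $\partial$ to the field that also contains $l'$ and $x'$. Applying it to
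$$g_{ab}(x_a-x_b)=g'_{ab}(x'_a-x'_b) \tag{4.4}$$
gives $J_A(\lambda,u)=J'_A(\partial l',\partial x')$. Hence $\operatorname{im}J_A\subseteq\operatorname{im}J'_A$. On the other hand,
$$\operatorname{rank}J_A=2n-4+(|A|-1)(n-1),\qquad \operatorname{rank}J'_A\le |E'|-1+(|A|-1)(n'-1).$$
Since $|E'|\le2n'-3$, the images coincide, $n'=n$, and $T'$ is binary.

*Step 2: the cohorts are affinely related.* Fix $a\in A$ and $h\in V'$. Apply $J'_A$ to the variation that moves only sample $a$, with velocity $h$. The result equals some $J_A(\lambda,u)$ and vanishes on all pairs in $A\setminus\{a\}$. As that set is rigid, we may subtract a trivial element to arrange that $\lambda=0$ and $u$ is supported at $a$.

Rigidity of $A$ makes the resulting $u_a$ unique. Thus $u_a=\Phi_ah$ for a linear map $\Phi_a:V'\to V$, and
$$g'_{ab}(h)=g_{ab}(\Phi_ah)\qquad(b\ne a).$$
By antisymmetry, $g_{ab}(\Phi_ah-\Phi_bh)=0$ for all $a,b$. Rigidity forces all the $\Phi_a$ to equal one map $\Phi$. Equation (4.4) and another use of rigidity give
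$$\Phi(x'_a-x'_b)=x_a-x_b. \tag{4.5}$$
The map $\Phi$ is injective, because a nonzero $h\in\ker\Phi$ placed at one sample would give a nontrivial element of $\ker J'_A$, contrary to the equality of ranks. It is therefore invertible.

*Step 3: the trees are isomorphic.* Put $\psi_f=l'_f\,\chi'_f\circ\Phi^{-1}$ for $f\in E'$. For every $h\in V$,
$$\sum_e l_e\chi_e(h)\,\sigma_e=\sum_f\psi_f(h)\,\sigma'_f.$$
Take $h$ rational, and pair this identity with any rational vector orthogonal to all the $\sigma'_f$. Linear independence of the $l_e$ over $\mathbb Q$ shows that this vector is orthogonal to every $\sigma_e$. Hence $\sigma_e=\sum_fR_{fe}\sigma'_f$ for a rational square matrix $R$. Since the $\sigma_e$ are independent, so are the $\sigma'_f$, and $R$ is invertible. Consequently
$$\psi_f=\sum_eR_{fe}\,l_e\chi_e. \tag{4.6}$$

Call the three edges at an internal vertex a *triple*. Three distinct functionals $\chi_e$ are dependent on $V$ exactly when their edges form a triple. To see this, delete the three edges. The functionals are independent exactly when all four components contain a leaf. A leafless component with $k$ vertices has $k+2$ boundary edges, so it must be a single vertex.

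Let $F$ be a triple of $T'$. By (4.6),
$$0=\bigwedge_{f\in F}\psi_f=\sum_{S\subseteq E,\ |S|=3}\det(R_{F,S})\Big(\prod_{e\in S}l_e\Big)\bigwedge_{e\in S}\chi_e.$$
The monomials in $l$ are linearly independent over $\mathbb Q$, so each term vanishes. Every column basis of the rank-three matrix $R_{F,E}$ is therefore a triple. Two distinct triples share at most one edge, so basis exchange shows that $R_{F,E}$ is supported on one triple $\pi(F)$.

Invertibility of $R$ makes $\pi$ injective, and hence bijective. An internal edge $f$ of $T'$ belongs to two triples, so row $f$ of $R$ is supported on a single internal edge $e$ of $T$. Then $\psi_f$ is a nonzero multiple of $\chi_e$, and (4.5) gives $\sigma'_f=\pm\sigma_e$. This accounts for all $n-3$ internal edges of $T$.

If $e$ is pendant, column $e$ of $R$ is supported on the pendant edges of one triple of $T'$. Thus $\sigma_e$ is a combination of at most two of the $\sigma'_f$, say with coefficients $\alpha,\beta$. Two independent sign vectors agree somewhere and disagree somewhere. Hence $|\alpha+\beta|=|\alpha-\beta|=1$, and $\alpha\beta=0$. We conclude that $R$ is a signed permutation matrix preserving triples, which gives an isomorphism $T'\cong T$.

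Identify the trees, choosing the same sides $T_e$. By (4.6), $\chi_e\circ\Phi^{-1}=\kappa_e\chi_e$ with $|\kappa_e|=l_e/l'_e$. The unique linear relation in each triple forces its three values $\kappa_e$ to agree. Thus $\Phi^{-1}$ is a scalar $\kappa$, and (2.1) follows. ∎

Next, we show how to add samples to an identified set. Say that a set $B$ *locates* a sample $a\notin B$ if every vector orthogonal to all $s_{ab}$, $b\in B$, has at most two nonzero entries.

**Lemma 4.2.** *If $G$ is identified and has two disjoint subsets that each locate $a\notin G$, then $G\cup\{a\}$ is identified.*

*Proof.* By (4.2) and specialization, the functionals $g_{ab}$ from either subset span $V^*$. Hence $(g_{ab})_{b\in G}$ has rank $n-1$, and each member occurs with nonzero coefficient in some linear relation.

Given an explanation, use (2.1) to define $y$ by $x'_a-x'_b=\kappa(y-x_b)$ for $b\in G$. Put $\hat g_b=\sum_e\sigma_e(y,x_b)l_e\chi_e$, breaking ties arbitrarily. Equality of distances gives $\hat g_b(y-x_b)=g_{ab}(x_a-x_b)$. If $\sum_b\omega_b\hat g_b=0$ with $\omega_b\in\mathbb Q(l)$, then
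$$\sum_b\omega_b(\hat g_b-g_{ab})(x_a-x_b)=\sum_b\omega_b\hat g_b(x_a-y)=0.$$
The free coordinates of the vectors $x_a-x_b$ are algebraically independent over $\mathbb Q(l)$. Therefore $\omega_b(\hat g_b-g_{ab})=0$ for every $b$.

Every relation among the $\hat g_b$ is thus a relation among the $g_{ab}$. As the latter have full rank, the two relation spaces coincide. For each $b$ we may now take $\omega_b\ne0$, which gives $\hat g_b=g_{ab}$. Then $g_{ab}(y-x_a)=0$ for all $b$, so $y=x_a$. ∎

### 4.3. Rigidity of random cohorts

All our rank estimates use the following observation.

**Lemma 4.3.** *Let $W_0\subseteq W$ be finite-dimensional spaces, and let $U_1,U_2,\dots$ be independent, identically distributed random subspaces of $W$. Suppose that every subspace $U\not\subseteq W_0$ satisfies*
$$\mathbb E[\dim U-\dim(U\cap U_1)]\ge p\dim U.$$
*Then $\Pr(U_1\cap\dots\cap U_L\not\subseteq W_0)\le e^{-pL}\dim W$.*

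*Proof.* Let $d_t$ be the dimension of the intersection of the first $t$ subspaces, or zero if that intersection lies in $W_0$. Then $\mathbb Ed_{t+1}\le(1-p)\mathbb Ed_t$. Apply Markov's inequality. ∎

The next two lemmas destroy a linear relation by changing exactly one sign. This idea is familiar for independent signs, as in Odlyzko [10]. Our signs are dependent, so the change must be made inside the simplex.

**Lemma 4.4.** *Let $\mu$ be an absolutely continuous, permutation-invariant law on spread points. Suppose that an $\eta$-high coordinate exists with $\mu$-probability at least $q$, and likewise for an $\eta$-low coordinate. Fix a spread point $z$ with at most two $\eta$-extreme coordinates, a set $S$ of at most two indices, and an interval $I_r$. Call a point usable if its coordinates in $S$ lie in $I_r$.*

*Draw $X_1,\dots,X_L$ independently from $\mu$. Except with probability $ne^{-cqL/n}$, every vector orthogonal to $s(z,X_t)$ for all usable $X_t$ is supported on $S$ and the $\eta$-extreme positions of $z$.*

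*Proof.* Let $F$ be this set of at most four positions. A subspace $U\not\subseteq\mathbb R^F$ contains a vector $\theta$ with at least $\max(1,\dim U-4)\ge\dim U/5$ nonzero entries outside $F$. Let $X\sim\mu$, and let $\tilde X$ be a random swap of $X$. Fix $k\in\operatorname{supp}\theta\setminus F$.

If $z_k\ge3$, consider the event that the swap exchanges $k$ with the position $j$ of the maximum, that this maximum is $\eta$-high, and that
$$z_j\in I_1,\qquad X_k\in I_2,\qquad X\text{ is usable}.$$
Here subscripts on $X$ denote coordinates. Both points are spread and the arrangement of $X$ is uniform, so the event has probability at least $cq/n$. On it, $\tilde X$ is usable, and $s(z,X)$ and $s(z,\tilde X)$ differ exactly at $k$. If $z_k<3$, the same holds with an $\eta$-low minimum, $z_j\in I_4$, and $X_k\in I_3$.

These events are disjoint for different $k$. On each, at least one of the two sign vectors is not orthogonal to $\theta$. Since $\tilde X\sim\mu$,
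$$\Pr\big(X\text{ is usable and }\langle\theta,s(z,X)\rangle\ne0\big)\ge cq\dim U/n.$$
Lemma 4.3 with $W_0=\mathbb R^F$ completes the proof. ∎

For internal edges, we use two facts about log-concave densities with mean zero and identity covariance [7, Theorem 5.14]. In dimensions one and two, such a density is bounded above by an absolute constant. In dimension one, it is bounded below by a positive absolute constant on $[-1/9,1/9]$.

**Lemma 4.5.** *Let $Z,X$ be independent random central points.*

*(a) Every $\theta\in\mathbb R^E$ satisfies $\Pr(\langle\theta,\sigma(Z,X)\rangle\ne0)\ge c|\operatorname{supp}\theta|/n$.*

*(b) For each edge $e$, with probability at least $c$ the point $Z$ is* sensitive to $e$, *meaning that $\Pr_X(\langle\theta,\sigma(Z,X)\rangle\ne0)\ge c/n$ for every $\theta$ with $\theta_e\ne0$.*

*Proof.* In this proof, let $Z,X,X^*$ be independent and uniform on all of $\Delta$. Put $\tilde X=(1-\delta)X+\delta X^*$, where $\delta=\gamma/n$ and $\gamma\le1/2$ is a small constant. The density of $\tilde X$ relative to the uniform law is at most $(1-\delta)^{-(n-1)}\le2$.

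Let $Y_e$ be $\chi_e$ normalized to have mean zero and variance one on $\Delta$. These variables are jointly log-concave. Write $\cos\phi_{ef}$ for the correlation of $Y_e$ and $Y_f$. We claim that
$$\sum_{f\ne e}\frac1{\sin\phi_{ef}}\le7n. \tag{4.7}$$
Deleting $e$ and $f$ divides the leaves into $r$ beyond $e$, $t$ beyond $f$, and $k\ge1$ between them. The covariance of a uniform point is scalar on $V$, so $\cos^2\phi_{ef}=rt/((r+k)(k+t))$. Hence
$$\frac1{\sin^2\phi_{ef}}=\frac{(r+k)(k+t)}{kn}\le\frac{k+t}{k}.$$
The edges with $t\le k$ contribute at most $2\sqrt2\,n$ to (4.7). On either side of $e$, the edges with $t>k$ cut off nested sets of leaves, and so have distinct values of $k$. They contribute at most $2\sum_{k\le n}\sqrt{n/k}\le4n$ in total. This proves the claim.

Let $\mathcal E_e$ be the event that $\sigma(Z,X)$ and $\sigma(Z,\tilde X)$ differ at $e$. With constants independent of $\gamma$ and $\varepsilon$, we have
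$$\Pr(\mathcal E_e)\ge c\delta, \tag{4.8}$$
$$\Pr(\mathcal E_e\cap\mathcal E_f)\le C\delta^2/\sin\phi_{ef}, \tag{4.9}$$
$$\Pr(\mathcal E_e\mid X,X^*)\le C\delta\,|Y_e(X^*)-Y_e(X)|, \tag{4.10}$$
$$\Pr(\mathcal E_e\mid Z)\le C\delta\,(1+|Y_e(Z)|). \tag{4.11}$$
To justify these, note that $\mathcal E_e$ places $Y_e(Z)$ in an interval of length $\delta|Y_e(X^*)-Y_e(X)|$. This gives (4.10). Restricting to $Y_e(X)\in[-1/9,-1/18]$ and $Y_e(X^*)\in[1/18,1/9]$ gives (4.8). The joint density of $Y_e(Z),Y_f(Z)$ is at most $C/\sin\phi_{ef}$, which gives (4.9) by Cauchy–Schwarz. Finally, given $Z$ and $X^*$, the event places $Y_e(X)$ in an interval of length $\delta|Y_e(Z)-Y_e(X^*)|/(1-\delta)$. This gives (4.11).

Let $\mathcal F_e$ be the event that the two sign vectors differ exactly at $e$ and that $Z,X,\tilde X$ are all central. Each of these points fails to be central with probability at most $6\varepsilon$. Using (4.7)–(4.9), and applying Cauchy–Schwarz to (4.10) and (4.11), we obtain
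$$\Pr(\mathcal F_e)\ge\delta\,(c-C\gamma-C\sqrt\varepsilon).$$
For small $\gamma$ and $\varepsilon$, this is at least $c/n$.

If $\theta_e\ne0$, then on $\mathcal F_e$ one of $\langle\theta,\sigma(Z,X)\rangle$ and $\langle\theta,\sigma(Z,\tilde X)\rangle$ is nonzero. The events $\mathcal F_e$ are disjoint, and $\tilde X$ has relative density at most two, so (a) follows.

For (b), the variable $\Pr(\mathcal F_e\mid Z)$ has mean at least $c/n$ and, by (4.11), second moment at most $C/n^2$. By the Paley–Zygmund inequality, it is at least $c/n$ with probability at least $c$. The preceding argument applies conditionally on any such $Z$. ∎

We now prove the main rank estimate, which concerns the specialized lengths $l^\circ$.

**Lemma 4.6.** *Let $B$ and $B'$ each consist of $N$ random anchors, all independent. With probability at least $1-n^{-10}$, every $w:B\cup B'\to H$ satisfying*
$$\langle w_a-w_b,s_{ab}\rangle=0\qquad\text{for all }a\ne b \tag{4.12}$$
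*is constant on $B$.*

*Proof.* Except with probability $n^{-20}$, the set $B$ has the following properties.

1. For all $b\ne b'$ and each $r$, at least $cn$ indices $k$ have $x_{bk},x_{b'k}\in I_r$.
2. For each $j$, some $b$ has $x_{bj}\in I_3$.
3. Every anchor is one of three anchors whose sets $\{\operatorname{hi},\operatorname{lo}\}$ are pairwise disjoint.
4. Some two anchors have the same high position and different low positions.

Indeed, the coordinates of the anchors are arranged independently and uniformly. Property 1 follows from the hypergeometric tail bound. Properties 2 and 3 follow from $\Omega(N)$ independent trials of constant success probability, and a union bound. For property 4, at least $N-n$ anchors repeat an earlier high position, and each repeats the corresponding low position with probability only $1/(n-1)$.

Let $W$ be the space of maps $B\to H$ that satisfy (4.12) on $B$ and vanish at one fixed anchor. For $b\ne b'$, call the functional $w_{bj}-w_{b'j}$ *upper* if $x_{bj},x_{b'j}$ both exceed $3$ and neither is high. Call it *lower* if both are below $4$ and neither is low.

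*These functionals span $W^*$.* Suppose they all vanish at $w\in W$. By property 2, there is $y\in\mathbb R^n$ such that each $w_b-y$ is supported on $\operatorname{hi}(b)$ and $\operatorname{lo}(b)$. Call its entries there $\alpha_b$ and $\beta_b$. For anchors with disjoint extreme positions, (4.12) reads
$$(\alpha_a-\beta_a)+(\alpha_b-\beta_b)=0.$$
Property 3 gives $\alpha_b=\beta_b$ for every $b$. For the pair in property 4, equation (4.12) then reads $\pm(\alpha_a-\alpha_b)-\alpha_a-\alpha_b=0$. One of $w_a,w_b$ therefore equals $y$, so $y\in H$. Now $w_b-y\in H$ forces $\alpha_b=0$ for every $b$. Thus $w$ is constant, and hence zero.

*A new anchor removes a fraction $c/n$ of the remaining dimensions.* For an anchor $z$, let $W_z$ consist of those $w\in W$ for which some $v\in H$ satisfies
$$\langle v-w_b,s(z,x_b)\rangle=0\qquad\text{for all }b\in B.$$
Let $z$ be a random anchor and $\tilde z$ a random swap of it, exchanging $j$ and $k$. We show that each upper or lower functional vanishes on $W_z\cap W_{\tilde z}$ with probability at least $c/n$.

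Consider an outcome with $j=\operatorname{hi}(z)$ and $z_k\in I_2$. Let $B_{jk}$ be the set of $d\in B$ with $x_{dj},x_{dk}\in I_1$. Call the outcome *unsound* unless every $\theta$ orthogonal to all $s(z,x_d)$, $d\in B_{jk}$, satisfies
$$\operatorname{supp}\theta\subseteq\{j,k,\operatorname{lo}(z)\},\qquad \theta_j+\theta_k-\theta_{\operatorname{lo}(z)}=0. \tag{4.13}$$
A fixed outcome is unsound with probability at most $n^{-30}$ over $B$. The first condition follows from Lemma 4.4. The second then holds as soon as some $d\in B_{jk}$ has $\operatorname{lo}(d)\ne\operatorname{lo}(z)$, which fails with probability at most $e^{-cN}$. By Markov's inequality, after excluding probability $n^{-28}$ we may assume that $B$ makes the unsound outcomes have total probability at most $n^{-2}$.

Fix an upper functional $w_{bj}-w_{b'j}$. By property 1, with probability at least $c/n$ the swap exchanges $j=\operatorname{hi}(z)$ with an index $k$, the outcome is sound, and
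$$z_k\in I_2,\qquad x_{bk},x_{b'k}\in I_1,\qquad \operatorname{lo}(z)\notin\{\operatorname{lo}(b),\operatorname{lo}(b')\}.$$
On this event, take $w\in W_z\cap W_{\tilde z}$, with corresponding vectors $v$ and $\tilde v$. For $d\in B_{jk}$ we have $s(z,x_d)=s(\tilde z,x_d)$, so $v-\tilde v$ satisfies (4.13). The entries of $s(z,x_b)$ at $j,k,\operatorname{lo}(z)$ are $1,1,-1$. Hence $\langle v-\tilde v,s(z,x_b)\rangle=0$, and
$$\langle\tilde v-w_b,s(z,x_b)\rangle=0=\langle\tilde v-w_b,s(\tilde z,x_b)\rangle.$$
These two sign vectors differ only at $j$, so $w_{bj}=\tilde v_j$. Likewise $w_{b'j}=\tilde v_j$, and the functional vanishes. For lower functionals, interchange high and low, and replace $I_1,I_2$ by $I_5,I_4$.

Given a subspace $U\subseteq W$, choose upper and lower functionals that restrict to a basis of $U^*$. By linearity of expectation, the expected codimension of $U\cap W_z\cap W_{\tilde z}$ in $U$ is at least $c\dim U/n$. Codimension is subadditive, and $z,\tilde z$ have the same law. Therefore
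$$\mathbb E[\dim U-\dim(U\cap W_z)]\ge c\dim U/(2n).$$
By Lemma 4.3, $\bigcap_{a\in B'}W_{x_a}=0$ except with probability $nNe^{-cN/n}$. After subtracting a constant, any solution of (4.12) restricts to an element of this intersection. ∎

We next allow the branch lengths to vary.

**Lemma 4.7.** *Let $A$ consist of between $2N$ and $3N$ random anchors and between $2N$ and $3N$ random central points, all independent. With probability at least $1-n^{-9}$, the set $A$ is rigid and its vectors $\sigma_e$ are linearly independent.*

*Proof.* Every subspace $U\subseteq\mathbb R^E$ contains a vector with at least $\dim U$ nonzero entries. Independence of the $\sigma_e$ thus follows from Lemmas 4.3 and 4.5(a), applied to $N$ disjoint pairs of central points.

For rigidity, choose disjoint sets $B,B'$ of anchors and $S,S'$ of central points, each of size $N$. Root $T$ at a leaf. For an internal edge $e$, let $e^*$ be the other downward edge at its upper endpoint. With the required probability, the conclusion of Lemma 4.6 and the following statements all hold.

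1. For each $a\in A\setminus B$, every vector orthogonal to all $s_{ab}$, $b\in B$, is supported on the extreme positions of $x_a$.
2. For each $e$, at least $2n$ members of $S'$ are sensitive to $e$.
3. Suppose $a\in S'$ is sensitive to an internal edge $e$. If $\theta$ is supported on $e$, $e^*$ and the pendant edges, and is orthogonal to $\sigma_{ab}$ for all $b\in B\cup S$, then $\theta_e=0$.

The first statement is Lemma 4.4. The second follows from Lemma 4.5(b) and Chernoff's bound. For the third, condition on $B$ and $x_a$. As $x_a$ is central, statement 1 shows that the vectors $\theta$ with the given support that satisfy the equations from $B$ form a space of dimension at most two. Apply Lemma 4.3 to this space and the independent points of $S$, with $W_0$ defined by $\theta_e=0$.

We now specialize $J_A$, keeping its signs fixed. Replace $l$ by $l^\circ$, and replace $\xi_a$ by $h_a$ as follows. For each internal edge $e$, choose a different $a_e\in S'$ sensitive to $e$. Let $h_{a_e}$ be $1$ at one leaf below $e$, $-1$ at one leaf below $e^*$, and zero elsewhere. At $n-1$ further members of $S'$, let $h_a$ run through a basis of $V$. Set all other $h_a$ to zero. In the variables $w_a\in H$, the kernel equations become
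$$\sum_f\sigma_{ab,f}\lambda_f\chi_f(h_a-h_b)+\langle w_a-w_b,s_{ab}\rangle=0. \tag{4.14}$$

By Lemma 4.6, we may subtract a translation so that $w=0$ on $B$. Statement 1 and (4.2) then give $w=0$ on $S$.

Process the internal edges $e$ in order of decreasing depth. Inductively, $\lambda$ vanishes on the internal edges strictly below $e$ and $e^*$. Equations (4.14) for $a=a_e$ and $b\in B\cup S$ then give a vector $\theta$ as in statement 3, with $\theta_e=\pm\lambda_e$. Thus $\lambda$ vanishes on every internal edge.

At each of the $n-1$ further samples, statement 1 now gives $\lambda_ih_{ai}+w_{ai}=0$ for all leaves $i$. Since $w_a\in H$, it follows that $\sum_i(\lambda_i/i)h_i=0$ for every $h\in V$. Hence $\lambda=tl^\circ$ for some $t$.

Subtract the trivial element $(tl^\circ,(-th_a)_a)$. This makes $\lambda=0$ and keeps $w=0$ on $B$. Statement 1 and (4.2) give $w=0$ everywhere. The specialized kernel therefore has dimension $n$, and so does the true kernel. ∎

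### 4.4. Main results

We can now assemble the proof of identifiability.

**Theorem 4.8.** *There is an absolute constant $C$ with the following property. Let $T$ be any binary tree with $n\ge C$ leaves and algebraically independent positive branch lengths. Draw $m$ independent uniform samples, where $Cn\log n\le m\le n^3$. There is a set $G$ of samples such that*
$$\Pr(G\text{ is identified})\ge1-n^{-5},\qquad \Pr(a\notin G)\le\Big(\frac{Cn\log n}{m}\Big)^3\quad\text{for every }a.$$
*In particular, if $m/(n\log n)^{3/2}\to\infty$, then the whole cohort is identified with probability tending to one.*

*Proof.* Put $\eta=K'n\log n/m$ for a large absolute constant $K'$. Taking $C$ large ensures that $n^{-2}\le\eta\le\varepsilon$. Let $G$ consist of the spread samples with at most two $\eta$-extreme coordinates. It contains every regular sample. By (4.3), $\Pr(a\notin G)=O(\eta^3)+e^{-cn}$, which gives the second bound.

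By Chernoff's bound, except with probability $e^{-cm}$ there are at least $2N+1$ anchors and at least $\max(2N+1,2\lceil m/4\rceil)$ central samples. Let $A$ consist of the first $2N+1$ of each kind. Conditionally on their types, the samples are independent with the corresponding conditional laws. Apply Lemma 4.7 to $A$ and to every $A\setminus\{a\}$. By Lemma 4.1, the set $A$ is identified except with probability $(4N+3)n^{-9}$.

Take two disjoint sets of $N$ anchors in $A$. By Lemma 4.4 with $S=\varnothing$, each locates any given regular sample outside $A$, except with probability $n^{-10}$. By Lemma 4.2 and a union bound, the set of all regular samples is identified.

It remains to add the other samples of $G$. By (4.3) and Bonferroni's inequality, a uniform point is regular and has an $\eta$-high coordinate with probability at least
$$(1-o(1))\eta-O(\eta^2)-O(\eta\varepsilon^2)-e^{-cn}\ge\eta/2.$$
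The third term accounts for two further extreme coordinates, and the last inequality uses that $\varepsilon$ is small. The same bound holds for $\eta$-low coordinates.

Condition now only on which samples are regular, and take two disjoint sets of $\lceil m/4\rceil$ of them. Lemma 4.4 applies to their law with $q=\eta/2$. Each set locates any given non-regular member of $G$, except with probability $ne^{-c\eta m/n}\le n^{-10}$. Lemma 4.2 then shows that $G$ is identified.

The total failure probability is $O(n^{-7})$. The last assertion follows by a union bound over the $m$ samples. ∎

When the tree is known, the remaining ambiguity almost disappears.

**Theorem 4.9.** *In the setting of Theorem 4.8, the following holds with probability at least $1-n^{-5}$. If distributions $P'_1,\dots,P'_m$ on the same weighted tree have UniFrac matrix $D$, then for all $a,b\in G$,*
$$\mathrm{DiffAbund}(P'_a,P'_b)=\mathrm{DiffAbund}(P_a,P_b),\qquad \|P'_a-P_a\|_1\le1/n.$$

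*Proof.* Work on the event used in the preceding proof. Excluding further probability $2ne^{-N/n}$, we may assume that every leaf is the high position of some anchor and the low position of some anchor.

Comparing total branch lengths in (2.1) gives $|\kappa|=1$. The lengths are distinct, so the isomorphism is the identity. If $\kappa=-1$, then $P'_a+P_a$ is the same vector for every $a\in G$. Its entries sum to $2$, yet the anchors force each to exceed $(\log n)/n$. This is impossible.

Thus $P'_a=P_a+t$ on $G$ for one vector $t\in V$. Nonnegativity at the low positions gives $t_i\ge-\varepsilon/n^2$ for every $i$. Hence $\|t\|_1\le2\varepsilon/n\le1/n$. ∎

Finally, linearly many samples are necessary even to compare one pair.

**Theorem 4.10.** *If $2\le m<n$, then almost surely, for every $a\ne b$, the cohorts on $(T,l)$ with matrix $D$ realize infinitely many values of $\mathrm{DiffAbund}(P_a,P_b)$.*

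*Proof.* The $m-1$ functionals $g_{ad}$, $d\ne a$, vanish at a common nonzero $v\in V$, since $\dim V=n-1$. Replacing $P_a$ by $P_a+tv$ for small $|t|$ preserves positivity and all signs, and therefore all distances. It changes the differential abundance vector by $t(l_e\chi_e(v))_e$, which is nonzero for $t\ne0$. ∎

## 5. Conclusion

The differential abundance vector was introduced in [9] to supply information that a UniFrac distance omits. For a random cohort, the other distances supply it as well. On every binary tree with generic branch lengths, the number of samples needed lies between $n$ and $O(n\log n)$, and the upper bound holds without knowledge of the tree.

We do not know whether the logarithm can be removed, or whether exceptional samples really occur below $(n\log n)^{3/2}$. Our results also concern uniqueness from exact distances. An efficient reconstruction algorithm, and its stability under rounding of the distances, remain open.
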